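\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Analysis of Stochastic Online Control for Energy-Harvesting Networks with Imperfect Batteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The batteries of an energy harvesting (EH) network are finite, lose energy in conversion, and leak. Wang, Ma, Zhang, and Zhou gave an online controller for multi-hop networks with such batteries. They showed that it is feasible and within $B/V$ of the optimal utility, where $V$ is a design weight and $B$ is an explicit constant. We give a shorter, self-contained proof with the same constant and parameter range, valid against policies that know the future. The hypotheses are those on which the original proof relies: i.i.d.\ states, its conditions on the batteries, a benchmark with stable data queues, and link rates that have bounded sensitivity to power and never benefit from interference. One weak-duality inequality replaces both the relaxed problem and the existence theorem for an optimal stationary policy. Battery feasibility follows from two optimality conditions of the power allocation.
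\end{abstract}

\section{Introduction}

A wireless node powered by energy harvesting (EH) can spend only what it has already collected, so each transmission restricts all later ones. A real battery makes this coupling harder to manage: it can overflow, it wastes energy when charged or discharged, and it leaks while idle.

Lyapunov optimization \cite{Neely} handles such problems without statistical knowledge, by using queue lengths as prices. Huang and Neely \cite{HN-EH} applied it to multi-hop EH networks with lossless batteries. Sample-path bounds for finite storage were derived in \cite{Urg}, and leakage was treated by Qin \emph{et al.} \cite{Qin}. Building on these works, Wang, Ma, Zhang, and Zhou \cite{WMZZ} designed a controller for networks with imperfect batteries. Their main theorem states that, for i.i.d.\ states and suitable parameters, it is feasible and has optimality gap at most $B/V$. Recent work on leaky storage \cite{AN} bounds regret against a fixed class of policies, which is a different benchmark. We know of no other proof of the theorem of \cite{WMZZ}.

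That proof imports two results. One is the backlog bound of \cite{HN-EH}. The other is the existence of an optimal stationary randomized policy for a relaxed problem, for which the reader is referred to the argument of \cite[Theorem 4.5]{Neely}. The related analysis in \cite{HN-Markov} bounds the drift by a dual function, but links that function to the optimum through a convexified problem, Carath\'eodory's theorem, and strong duality.

We prove the theorem without any of these tools. There are three simplifications.
\begin{itemize}
\item[i)] No comparison policy is constructed. We freeze the prices and average the score of an arbitrary feasible policy over time. Its battery recursion telescopes, and the remainder is exactly the leakage term of $B$.
\item[ii)] The controller never serves more data than a queue holds. All its queues thus obey linear recursions, and the drift is a single identity. A backlog bound slightly looser than that of \cite{HN-EH} suffices, and it has a two-case proof.
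\item[iii)] Two implications, one preventing underflow and one preventing overflow, replace the upper and lower estimates made in \cite{WMZZ} for each of three ranges of the battery level.
\end{itemize}
We keep the assumptions of \cite{WMZZ} and spell out three conventions that its proof also needs. Competing policies keep their data queues stable, added interference raises no link rate, and every harvesting node has an outgoing link.

The underlying ideas have earlier sources. The quadratic drift is standard \cite{Neely}, and the two power perturbations in Appendix~A come from \cite{HN-EH,WMZZ}. Dual-function analyses of online control appear in \cite{HN-Markov,Rib}. Closest to i) is the work of Balseiro, Lu, and Mirrokni \cite{BLM}, who use weak duality against a hindsight optimum for budgets that are never replenished. Our contribution is the resulting short proof for networks with leaky batteries, where the energy prices take both signs.

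Section II fixes the model, and Section III states the algorithm and its guarantees. Section IV gives two examples concerning the conventions, and Section V concludes. The whole proof is in the Appendix.

\section{System Models}

The model is that of \cite{WMZZ}. Time is slotted, and the network is a directed graph on $N$ nodes. Node $n$ has out-neighbors ${\cal N}_n^o$ and in-neighbors ${\cal N}_n^i$, at most $d_{\max}$ of each.

\subsection{Traffic and EH Model}

Flows are labeled by their destinations $c$. In slot $t$, node $n$ admits an amount
\begin{equation}\label{eq.R}
0\le R_n^c(t)\le R_{\max}
\end{equation}
of flow $c$ and harvests energy $e_n(t)\in[0,e_{\max}]$. A node without outgoing links cannot spend energy, and we regard it as harvesting none. With $\bm S(t)$ denoting the channel state, the network state $\omega(t):=(\bm e(t),\bm S(t))$ ranges over a finite set.

\subsection{Transmission Model}

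Link $[n,m]$ is given power $P_{[n,m]}(t)\ge0$ and flow rates $\mu_{[n,m]}^c(t)\ge0$, subject to
\begin{align}
&p_n(t):=\sum_{m\in{\cal N}_n^o}P_{[n,m]}(t)\le P_{\max},\label{eq.P}\\
&\sum_c\mu_{[n,m]}^c(t)\le\mu_{[n,m]}(\bm S(t),\bm P(t)).\label{eq.mu}
\end{align}
The rate-power function $\mu_{[n,m]}$ takes values in $[0,\mu_{\max}]$. An \emph{action} in a given state is a triple $\alpha=(\bm R,\bm P,\bm\mu)$ satisfying \eqref{eq.R}--\eqref{eq.mu}.

The data backlogs $Q_n^c(t)\ge0$ start at zero, and $Q_c^c\equiv0$. For $n\ne c$,
\begin{equation}\label{eq.Q}
\begin{split}
Q_n^c(t+1)\le{}&\Big[Q_n^c(t)-\sum_{m\in{\cal N}_n^o}\mu_{[n,m]}^c(t)\Big]^+\\
&+\sum_{m\in{\cal N}_n^i}\mu_{[m,n]}^c(t)+R_n^c(t),
\end{split}
\end{equation}
with equality when all nodes hold enough data to fill their allocated rates. The net input of an action is the vector $\bm a$ with $a_c^c:=0$ and
\[
a_n^c:=R_n^c+\sum_{m\in{\cal N}_n^i}\mu_{[m,n]}^c-\sum_{m\in{\cal N}_n^o}\mu_{[n,m]}^c,\quad n\ne c.
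\]

\subsection{Battery Model}

Each battery has capacity $E_{\max}$, conversion efficiency $\xi\in(0,1]$, and storage efficiency $\eta\in(0,1]$. Its level starts at $E_n(0)=0$ and follows
\begin{equation}\label{eq.E}
E_n(t+1)=\eta E_n(t)-p_n(t)/\xi+\xi e_n(t).
\end{equation}
In every slot we require
\begin{equation}\label{eq.batt}
p_n(t)\le\xi\eta E_n(t),\qquad 0\le E_n(t)\le E_{\max}.
\end{equation}

\subsection{Utility Maximization}

Let $U(\bm R):=\sum_{n,c}U_n^c(R_n^c)$, where each $U_n^c$ is increasing, strictly concave, and continuously differentiable, with derivative at most $g_{\max}$. For any process $x(t)$, write
\[
\bar x(T):=\frac1T\sum_{t=0}^{T-1}\E\{x(t)\}.
\]
A \emph{policy} chooses an action in every slot. It may be randomized and may depend on future states. It is \emph{feasible} if \eqref{eq.batt} always holds and its data queues are stable in the sense that
\begin{equation}\label{eq.stab}
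\limsup_{T\to\infty}\bar a_n^c(T)\le0,\quad\forall n,c.
\end{equation}
The benchmark is
\begin{equation}\label{eq.opt}
U^{opt}:=\sup_{\text{feasible policies}}\ \liminf_{T\to\infty}U(\bar{\bm R}(T)).
\end{equation}

\begin{remark}
Condition \eqref{eq.stab} is \cite[eq.~(20)]{WMZZ}, which is taken there to hold for every feasible policy. We use upper and lower limits so that time averages need not converge. A policy that drops no data and has $\E\{\bm Q(T)\}/T\to\bm0$ satisfies \eqref{eq.stab} once its rates are trimmed to the amounts actually sent, since then $T\bar{\bm a}(T)=\E\{\bm Q(T)\}$. Trimming changes neither admissions nor powers.
\end{remark}

\section{Analysis of the Resource Management Scheme}

\subsection{Assumptions on the Rate-Power Function}

The following hold in each channel state, for power vectors satisfying \eqref{eq.P} and with constants $\delta_1,\delta_2\ge0$.

\begin{property}\label{pr.off}
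Setting one component $P_{[n,m]}$ to zero lowers the rate of link $[n,m]$ by at most $\delta_1P_{[n,m]}$, and lowers no other rate.
\end{property}

\begin{property}\label{pr.up}
If extra power $\Delta P>0$ is split equally among the links leaving a node, none of these links loses rate. The rate losses of the other links are nonnegative and sum to at most $\delta_2\Delta P$.
\end{property}

In \cite{WMZZ}, the sign condition of Property~\ref{pr.up} is displayed only for the sum of the losses. It holds link by link in both channel models given there, and it is used in that form in case c2) of Appendix~A there. Section IV shows that the theorem fails if only the sum is constrained.

\subsection{The Algorithm of Wang et al.}

The system parameters satisfy
\begin{align}
\xi e_{\max}&\le(1-\eta)E_{\max}+P_{\max}/\xi,\label{eq.A1}\\
E_{\max}&\ge P_{\max}/\xi+\xi e_{\max}.\label{eq.A2}
\end{align}
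The algorithm uses $\Theta:=R_{\max}+d_{\max}\mu_{\max}$ and any pair $(V,\Gamma)$ with
\begin{equation}\label{eq.GV}
0<V<V^{\max},\qquad\Gamma^{\min}\le\Gamma\le\Gamma^{\max},
\end{equation}
where
\begin{align*}
V^{\max}&:=\frac{E_{\max}-\xi e_{\max}-P_{\max}/\xi}{\xi(\delta_1+\delta_2)g_{\max}},\\
\Gamma^{\min}&:=(P_{\max}/\xi+\xi\delta_1g_{\max}V)/\eta,\\
\Gamma^{\max}&:=(E_{\max}-\xi e_{\max}-\xi\delta_2g_{\max}V)/\eta.
\end{align*}
Put $Z_n(t):=E_n(t)-\Gamma$. Three decisions are made in slot $t$.
\begin{itemize}
\item \textbf{Data admission}: $R_n^c(t)$ maximizes $VU_n^c(r)-Q_n^c(t)r$ over $r\in[0,R_{\max}]$.
\item \textbf{Power allocation}: With link weights
\[
W_{[n,m]}(t):=\max_c\,[Q_n^c(t)-Q_m^c(t)-\Theta]^+,
\]
the vector $\bm P(t)$ maximizes
\begin{equation}\label{eq.PA}
\sum_{[n,m]}W_{[n,m]}(t)\mu_{[n,m]}(\bm S(t),\bm P)+\frac\eta\xi\sum_nZ_n(t)p_n
\end{equation}
subject to \eqref{eq.P} alone.
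\item \textbf{Routing and scheduling}: A link of positive weight gives its whole rate to one flow attaining that weight. The other links carry nothing.
\end{itemize}
As in \cite{WMZZ}, the definition presumes that the maximum of \eqref{eq.PA} is attained. Ties are broken by any fixed measurable rule.

\subsection{Feasibility Guarantee}

The first result needs no assumption on the law of the states.

\begin{proposition}\label{prop.feas}
Assume Properties~\ref{pr.off}--\ref{pr.up} and \eqref{eq.A1}--\eqref{eq.GV}. On every sample path and in every slot, the algorithm satisfies:
\begin{itemize}
\item[i)] $\bm Q(t+1)=\bm Q(t)+\bm a(t)$, and $Q_n^c(t)\le g_{\max}V+\Theta$ for all $n,c$;
\item[ii)] the battery constraints \eqref{eq.batt}.
\end{itemize}
In particular, the algorithm is feasible.
\end{proposition}
\begin{IEEEproof}
Given in Appendix A.
\end{IEEEproof}

\subsection{Optimality Gap}

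For any policy, the battery recursion \eqref{eq.E} reads
\begin{equation}\label{eq.Z}
\bm Z(t+1)=\eta\bm Z(t)+\bm b(t),
\end{equation}
where $b_n:=\xi e_n-p_n/\xi-(1-\eta)\Gamma$. Let $M:=\max\{\Gamma,|E_{\max}-\Gamma|\}$. The constant of \cite{WMZZ} can be written as
\begin{equation}\label{eq.B}
B:=N^2B_1+N(B_2+B_3),
\end{equation}
with
\begin{align*}
B_1&:=\tfrac12(R_{\max}+2d_{\max}\mu_{\max})^2,\\
B_2&:=\tfrac12\max\big\{[P_{\max}/\xi+(1-\eta)\Gamma]^2,\\
&\hspace{5.5em}[\xi e_{\max}-(1-\eta)\Gamma]^2\big\},\\
B_3&:=\eta(1-\eta)M^2.
\end{align*}
Every action has $|a_n^c|\le\Theta$ and $\frac12b_n^2\le B_2$. Every feasible policy has $|Z_n(t)|\le M$.

Given prices $(\bm q,\bm z)$, define the \emph{score} of an action $\alpha$ in state $\omega$ by
\begin{equation}\label{eq.F}
\begin{split}
F(\bm q,\bm z;\omega,\alpha):={}&VU(\bm R)-\bm q\cdot\bm a-\eta\,\bm z\cdot\bm b\\
&-\Theta\sum_{[n,m],c}\mu_{[n,m]}^c.
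\end{split}
\end{equation}
There are at most $Nd_{\max}$ links, so the quantity subtracted last lies between $0$ and $C:=N\Theta d_{\max}\mu_{\max}$. For i.i.d.\ states, the dual function is the expected best score,
\[
D(\bm q,\bm z):=\sum_\omega\Pr\{\omega(0)=\omega\}\,\sup_\alpha F(\bm q,\bm z;\omega,\alpha).
\]
The next lemma is all that we need to know about $U^{opt}$.

\begin{lemma}\label{lem.dual}
If $\omega(t)$ is i.i.d., then for all $\bm q\ge\bm0$ and $\bm z\in\mathbb R^N$,
\[
D(\bm q,\bm z)\ge VU^{opt}-C-\eta(1-\eta)M\|\bm z\|_1.
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix B.
\end{IEEEproof}

The algorithm attains the best score at the prices $(\bm Q(t),\bm Z(t))$. This leads to the following bound, in which a star marks its admissions.

\begin{proposition}\label{prop.gap}
Assume Properties~\ref{pr.off}--\ref{pr.up} and \eqref{eq.A1}--\eqref{eq.GV}, and let $\omega(t)$ be i.i.d. For every $T\ge1$,
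\[
U(\bar{\bm R}^*(T))\ge U^{opt}-\frac BV-\frac{N\Gamma^2}{2VT}.
\]
\end{proposition}
\begin{IEEEproof}
Given in Appendix C.
\end{IEEEproof}

\subsection{Main Theorem}

The two propositions give \cite[Theorem 1]{WMZZ}.

\begin{theorem}\label{thm.main}
In the model of Section II, assume Properties~\ref{pr.off}--\ref{pr.up} and \eqref{eq.A1}--\eqref{eq.GV}, and let $(\bm e(t),\bm S(t))$ be i.i.d. Then the algorithm is feasible and, with $B$ as in \eqref{eq.B},
\[
U^{opt}\ge\liminf_{T\to\infty}\sum_{n,c}U_n^c(\bar R_n^{c*}(T))\ge U^{opt}-\frac BV.
\]
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop.feas} gives feasibility, and hence the left inequality. For the right one, let $T\to\infty$ in Proposition~\ref{prop.gap}.
\end{IEEEproof}

\begin{remark}
Under the same hypotheses, $B_3$ may be replaced by $B_3/4$. In Appendix C, keep the term $-\frac12(1-\eta^2)\|\bm Z\|^2$ of \eqref{eq.drift} and combine it with the last term of Lemma~\ref{lem.dual}. Maximizing a quadratic in $|Z_n|$ shows that each node then contributes
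\[
\eta(1-\eta)M|Z_n|-\frac{1-\eta^2}{2}Z_n^2\le\frac{\eta B_3}{2(1+\eta)}\le\frac{B_3}{4}.
\]
\end{remark}

\section{Numerical Examples}

Two examples show that any proof of the theorem needs the conventions on stability and interference. They play no role in our proof.

Both use the directed cycle $1\to2\to3\to1$, with $\xi=\eta=1$, $R_{\max}=P_{\max}=\mu_{\max}=1$, and $e_n\equiv e_{\max}=1$. Let $U_2^3(r)=\ln(1+r)$, and let every other utility be $\frac18\ln(1+r)$. Take $\delta_1=0$, $\delta_2=1$, $\Gamma=1$, and $E_{\max}=V+3$. Then $\Theta=2$, conditions \eqref{eq.A1}--\eqref{eq.GV} hold, and $B$ does not depend on $V$.

\emph{Example 1 (Stability)}: Let all link rates be zero. The algorithm has bounded queues, so $\bar R_2^{3*}(T)\to0$. Without \eqref{eq.stab}, a competitor could copy its powers and always admit $R_{\max}$. The gap would be at least $\ln2$, which exceeds $B/V$ for large $V$.

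\emph{Example 2 (Interference)}: Let $V=8$, write $x=P_{[1,2]}$, and set
\[
\mu_{[1,2]}=0,\quad\mu_{[2,3]}=1-x^{20},\quad\mu_{[3,1]}=1-x+x^{20}.
\]
Property~\ref{pr.off} holds. Raising $x$ by $\Delta P$ lowers the total rate by exactly $\Delta P$, so Property~\ref{pr.up} holds for the sum of the losses, although link $[3,1]$ may gain.

Flows $c\ne3$ are admitted only at backlogs below $1$. Their backlogs therefore never exceed $\Theta$, and $W_{[3,1]}\equiv0$. Node 2 admits one unit of flow 3 whenever $Q_2^3\le4$, so $Q_2^3\ge3$ and $W_{[2,3]}\ge1$ for $t\ge3$. The algorithm chooses $x$ to maximize $(E_1-1)x-W_{[2,3]}x^{20}$. For $t\ge3$, this forces $x^{19}\le\frac12$ as long as $E_1\le E_{\max}=11$. Thus $E_1$ grows by at least $1-2^{-1/19}$ per slot until the battery overflows.

\section{Conclusions}

We reproved the feasibility and the $B/V$ optimality gap of the controller of \cite{WMZZ}, for i.i.d.\ states and under the hypotheses used in the original proof. The argument consists of two perturbations of the power vector, two inductions, one time average at frozen prices, and one telescoping sum of squares. It needs no relaxed problem, stationary policy, or compactness argument.

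\section*{Appendix}

\subsection{Proof of Proposition \ref{prop.feas}}

Write $w:=g_{\max}V$.

i) Link $[n,m]$ carries flow $c$ only if $Q_n^c>Q_m^c+\Theta$. A sending queue therefore holds more than $d_{\max}\mu_{\max}$ and can fill all its links. Hence \eqref{eq.Q} becomes $\bm Q(t+1)=\bm Q(t)+\bm a(t)$.

Suppose that all backlogs are at most $w+\Theta$, as they are at $t=0$. A queue holding more than $w$ receives nothing from its neighbors, by the rule just stated. It also admits nothing, because its admission objective has derivative at most $w-Q_n^c<0$. Any other queue gains at most $\Theta$. The bound thus persists, and it gives $0\le W_{[n,m]}(t)\le w$. Moreover, $\bar{\bm a}(T)=\E\{\bm Q(T)\}/T\to\bm0$, which proves \eqref{eq.stab}.

ii) A node without outgoing links has $p_n\equiv E_n\equiv0$. Fix any other node and a slot, and put $\pi:=\eta Z_n/\xi$, so that $\eta E_n=\eta\Gamma+\xi\pi$.

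If $p_n>0$, switch off a link with $P_{[n,m]}>0$. By Property~\ref{pr.off}, the objective \eqref{eq.PA} increases by at least $(-\pi-\delta_1w)P_{[n,m]}$. Optimality therefore gives $\pi\ge-\delta_1w$.

If $p_n<P_{\max}$, split $\Delta P=P_{\max}-p_n$ equally among the outgoing links. By Property~\ref{pr.up}, the objective increases by at least $(\pi-\delta_2w)\Delta P$. Optimality therefore gives $\pi\le\delta_2w$.

Since $\Gamma^{\min}\le\Gamma\le\Gamma^{\max}$, we obtain
\begin{align*}
p_n>0&\ \Longrightarrow\ \eta E_n\ge P_{\max}/\xi,\\
p_n<P_{\max}&\ \Longrightarrow\ \eta E_n\le E_{\max}-\xi e_{\max}.
\end{align*}
Now suppose that $0\le E_n(t)\le E_{\max}$, as at $t=0$. The first implication gives $p_n(t)\le\xi\eta E_n(t)$, and so $E_n(t+1)\ge0$ by \eqref{eq.E}. The bound $E_n(t+1)\le E_{\max}$ follows from the second implication if $p_n(t)<P_{\max}$, and from \eqref{eq.A1} if $p_n(t)=P_{\max}$. Induction gives \eqref{eq.batt}.\hfill$\blacksquare$

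\subsection{Proof of Lemma \ref{lem.dual}}

Fix $(\bm q,\bm z)$, a feasible policy, and a horizon $T$. In each slot $t<T$, replace the admissions of the policy by their mean $\bar{\bm R}(T)$. The resulting triples are still actions, and $\bar{\bm a}(T)$ and $\bar{\bm b}(T)$ are unchanged.

However the action of slot $t$ was chosen, its score is at most $\sup_\alpha F(\bm q,\bm z;\omega(t),\alpha)$, whose expectation is $D(\bm q,\bm z)$. Averaging over $t<T$ gives
\[
D(\bm q,\bm z)\ge VU(\bar{\bm R}(T))-\bm q\cdot\bar{\bm a}(T)-\eta\,\bm z\cdot\bar{\bm b}(T)-C.
\]
By \eqref{eq.stab}, $\limsup_T\bm q\cdot\bar{\bm a}(T)\le0$. By \eqref{eq.Z}, the batteries of this policy satisfy
\[
b_n(t)=(1-\eta)Z_n(t)+Z_n(t+1)-Z_n(t),
\]
so $|\bar b_n(T)|\le(1-\eta)M+E_{\max}/T$. Take the lower limit as $T\to\infty$, and then the supremum over feasible policies.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop.gap}}

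All processes below belong to the algorithm. Let $F(t)$ be the score of its action at the prices $(\bm Q(t),\bm Z(t))$. Since $Q_c^c=0$, the score \eqref{eq.F} at these prices equals
\begin{align*}
&\sum_{n,c}\big[VU_n^c(R_n^c)-Q_n^cR_n^c\big]+\frac\eta\xi\sum_nZ_np_n\\
&\qquad+\sum_{[n,m],c}(Q_n^c-Q_m^c-\Theta)\mu_{[n,m]}^c
\end{align*}
plus a term that does not depend on the action. The admission rule maximizes the first sum. For each $\bm P$, the routing rule maximizes the third, and the last two terms then equal \eqref{eq.PA}. So the algorithm maximizes the score.

The prices depend only on earlier states and are thus independent of $\omega(t)$. Also, $|Z_n(t)|\le M$ by Proposition~\ref{prop.feas}. Lemma~\ref{lem.dual} now yields
\begin{equation}\label{eq.score}
\begin{split}
\E\{F(t)\}&=\E\{D(\bm Q(t),\bm Z(t))\}\\
&\ge VU^{opt}-C-NB_3.
\end{split}
\end{equation}

Let $L(t):=\frac12\|\bm Q(t)\|^2+\frac12\|\bm Z(t)\|^2$, with Euclidean norms. Square the recursions in Proposition~\ref{prop.feas}-i) and \eqref{eq.Z}. With all vectors taken at slot $t$,
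\begin{align}
L(t+1)-L(t)&=\bm Q\cdot\bm a+\eta\,\bm Z\cdot\bm b+\tfrac12\|\bm a\|^2\notag\\
&\quad+\tfrac12\|\bm b\|^2-\tfrac12(1-\eta^2)\|\bm Z\|^2\label{eq.drift}\\
&\le VU(\bm R^*)-F(t)+\tfrac12N^2\Theta^2+NB_2.\notag
\end{align}
Take expectations and use \eqref{eq.score}. Because
\[
\tfrac12N^2\Theta^2+C\le\tfrac12N^2(\Theta+d_{\max}\mu_{\max})^2=N^2B_1,
\]
we get
\[
\E\{L(t+1)-L(t)\}\le V\E\{U(\bm R^*(t))\}-VU^{opt}+B.
\]
Sum over $t<T$, and use $L(T)\ge0$ and $L(0)=N\Gamma^2/2$. By the concavity of $U$,
\begin{align*}
U(\bar{\bm R}^*(T))&\ge\frac1T\sum_{t=0}^{T-1}\E\{U(\bm R^*(t))\}\\
&\ge U^{opt}-\frac BV-\frac{N\Gamma^2}{2VT},
\end{align*}
as claimed.\hfill$\blacksquare$

\end{document}
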